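# The cost of genetic mismatch in *Wolbachia* releases: sharp bounds for any number of loci

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mosquitoes released to establish *Wolbachia* often differ genetically from the wild population, notably in insecticide resistance. We determine how much this can raise the required release. The model has complete cytoplasmic incompatibility, perfect maternal transmission, a genetically uniform wild population, and density regulation that may be seasonal but affects all genotypes alike. Let $w_1,w_2\le1$ be the relative fitnesses of the first-generation hybrid and of the released strain. Assume that all adults have the same mortality and that there is no epistasis. Then multiplying any release schedule by $\max\{w_1^{-2},w_2^{-1}\}$ leaves, at every instant, no more uninfected mosquitoes than the original schedule would with a genetically matched strain. This holds for any number of loci, any linkage and any dominance, and no smaller factor has this property. Under the same mortality assumption, every schedule of finite duration has a sharp threshold, with or without epistasis. When adult mortalities differ, we find the critical gain of an output feedback and show that it obeys the same bound.

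## I. Introduction

A *Wolbachia* infection with a fitness cost spreads only from above a threshold frequency [1]. The mathematical theory of releases, whether by feedback [2], [3] or by optimal control [4], [5], mostly assumes that released and wild mosquitoes have the same nuclear genes. This assumption matters in the field. In Rio de Janeiro, an insecticide-susceptible strain failed where a resistant one later succeeded [6]. Conversely, Hoffmann and Turelli proposed using resistance to assist the invasion [7]. These effects have been quantified mainly by simulating one-locus models [6]–[8], although a reared strain may differ from the wild population at many unknown loci [9].

Pérez Estigarribia, Bliman and Schaerer [10] built a model that couples one Mendelian locus with maternal inheritance, and gave state feedbacks achieving replacement. They left the question of how many more susceptible than resistant mosquitoes are needed to numerical experiment. We address it here for an arbitrary genetic architecture.

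The main result needs only two measurable numbers: the fitness $w_2$ of the released strain and the fitness $w_1$ of its hybrid with the wild type. Suppose that the wild population is uniform, adult mortalities are equal, there is no epistasis, and $w_1,w_2\le1$. Then the factor
$$\max\{w_1^{-2},\,w_2^{-1}\}$$
compensates for the mismatch under every schedule, and it cannot be lowered. Without dominance, the threshold of a single release is multiplied by a number between $2/w_1-1$ and $1/w_1^2$. The architecture therefore matters only at second order in $1-w_1$.

The quantity $w_1^2$ is known from the theory of barriers to gene flow [11], [12], where it approximates the reproductive value of a rare adult migrant when many unlinked loci are selected. Here it gives an exact bound for releases of any size, with any linkage and any strength of selection. The proof uses a tree expansion in the manner of Wild and McKean [13], [14], whose use for recombination is classical [15]. We derive from it a comparison principle between different genetic systems, which holds in the presence of density regulation.

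Section II presents the model, and Section III the comparison principle. Thresholds and their bounds are the subject of Section IV. Section V treats unequal adult mortalities and patchy habitats by feedback. Numerical values are given in Section VI, and the purely genetic estimates are proved in the Appendix.

## II. Controlled model

### A. Preliminaries

*1) Notations.* We write $|x|$ for the $\ell^1$ norm and $e_g$ for the basis vectors. The letter $C$ denotes positive constants that may change from line to line.

*2) State variables.* Let $\mathcal G$ be a finite set of nuclear genotypes, containing the wild genotype $0$. The uninfected adults have density $U>0$ and genotype $0$. They keep this genotype, because an uninfected offspring needs two uninfected parents. The infected adults have densities $W\in\mathbb R_+^{\mathcal G}$, and we put $X:=W/U$.

*3) Inheritance modelling.* Let $P(g\mid g',g'')$ be the probability that parents $g',g''$ produce genotype $g$. It is symmetric in the parents, and $P(0\mid0,0)=1$. Let $w(g)>0$ be the relative fitness of $g$ among infected mosquitoes, with $w(0)=1$. Define
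$$Q_g(x,y):=w(g)\sum_{g',g''}P(g\mid g',g'')\,x_{g'}y_{g''}.$$

**Definition 1 (Strains).** A *strain* consists of $(\mathcal G,P,w)$ and a probability vector $q$, the composition of the releases. We require that repeated crossing of any genotype with $0$ can produce $0$. Genotypes that cannot be obtained from released and wild individuals are discarded. The *matched strain* has $\mathcal G=\{0\}$.

**Definition 2 (Mendelian strains).** Consider $L$ loci, each with a wild and a foreign allele. A haplotype is the set $S\subset\{1,\dots,L\}$ of its foreign loci, and a genotype is an unordered pair $\{S,S'\}$. It produces the gamete $(S\cap\Sigma)\cup(S'\setminus\Sigma)$, where the random set $\Sigma$ has the same law as its complement. This law is the linkage map; it is uniform for *unlinked* loci. The strain is *pure* if the released individuals carry only foreign alleles.

There is *no epistasis* if $w$ is a product over loci, with locus $l$ contributing $1$, $a_l$ or $b_l$ when it carries $0$, $1$ or $2$ foreign alleles. We then put
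$$w_1:=\prod_la_l,\qquad w_2:=\prod_lb_l.$$

### B. Multilocus inheritance model

The system is
$$\dot U=\theta U^2-\mu U,\qquad \dot W_g=d_g\,(\theta B_g-\mu W_g+q_gv),\tag{1}$$
where
$$B:=F\,Q(W,W+Ue_0),\qquad \theta:=\Theta\Big(t,U,|W|,\sum_gd_gB_g\Big).$$
Wild adults die at rate $\mu>0$, and infected adults of genotype $g$ at rate $d_g\mu>0$. The lifetime fitness of the latter, relative to wild adults, is $Fw(g)$, where $F\in(0,1)$ accounts for the infection. Genotype $g$ is released at rate $d_gq_gv\ge0$. The factor $\theta$ describes random mating, larval competition and seasons. We put
$$K:=\frac1{F\min_g w(g)}.$$

### C. Assumptions on the dynamical system

We assume throughout that:

- $\Theta$ is positive and locally Lipschitz for $U>0$, and nonincreasing in its last two arguments.
- The recruitment rate $m:=(U+|W|)\theta$ is bounded, tends to $0$ as $U+|W|\to\infty$, and is bounded away from $0$ on bounded sets of states, all uniformly in $t$.

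These assumptions cover the reduced model of [10], with the larval mortality used in its simulations and a resistant wild population. In the notation of that paper, let $R_i^\eta:=m_i^\eta(0)/\mu_i^\eta$. Take $L=1$, $\mu=\mu_1^U$, $d_i=\mu_i^W/\mu_1^U$, $F=R_1^W/R_1^U$ and $w(i)=R_i^W/R_1^W$. Then $\theta$ is the positive root of
$$\theta\Big(1+\frac{\hat\mu}{\nu}\,\theta\Big(U^2+\sum_gd_gB_g\Big)\Big)=\frac{m_1^U(0)}{U+|W|}.$$

Until the end of Section IV we also assume
$$d_g=1\quad\text{for all }g.\tag{M}$$
Fitness differences then act on recruitment, as under a larvicide. This excludes the differences in adult mortality considered in [10], which are restored in Section V.

### D. Well-posedness and qualitative properties

A *schedule* $v$ is a locally finite nonnegative measure on $[0,\infty)$, so impulses are allowed. We take $U(0)=1$ as the unit of density, $W(0^-)=0$, and right-continuous solutions. Let $V(t):=\int_{[0,t]}e^{\mu s}\,v(ds)$.

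Subtracting $e^{-\mu t}V(t)q$ from $W$ turns (1) into a Carathéodory equation that is locally Lipschitz and has linear growth. Since also $U\ge e^{-\mu t}$, there is a unique global nonnegative solution. We speak of *replacement* if $|X(t)|\to\infty$, and of *loss* if $|X(t)|\to0$.

We now count time in generations of the uninfected population. Let
$$\tau(t):=\int_0^t\theta U\,ds,\qquad\text{so that}\quad U=e^{\tau-\mu t}.$$
This is an increasing, locally bi-Lipschitz map onto an interval $[0,\tau_\infty)$. Write $t(\tau)$ for its inverse, and use a prime for $d/d\tau$. With $Y:=e^{\mu t}W=e^\tau X$, system (1) becomes
$$Y(\tau)=z(\tau)q+\int_0^\tau J,\qquad J:=FQ(Y,e^{-\tau}Y+e_0),\tag{2}$$
$$z(\tau)=V(t(\tau)),\qquad t'=H(\tau,t,|Y|,|J|),\tag{3}$$
where
$$1/H(\tau,t,y,j):=e^{\tau-\mu t}\,\Theta\big(t,e^{\tau-\mu t},e^{-\mu t}y,e^{\tau-2\mu t}j\big).$$
The function $H$ is positive, locally Lipschitz, and nondecreasing in $y$ and $j$. The ecology enters (2) only through the scalar input $z$.

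**Proposition 1 (Replacement criterion).** Assume (M). Either $\tau_\infty<\infty$ and replacement occurs, or $\tau_\infty=\infty$ and $|X|\le K$ at all times. In particular, replacement occurs if and only if $e^{\mu t}U(t)$ is bounded. ■

*Proof.* We have $d|X|\ge(|X|^2/K-|X|)\,d\tau$. If $|X|$ ever exceeds $K$, it cannot remain finite for all $\tau\ge0$, so $\tau_\infty<\infty$.

Suppose that $\tau_\infty<\infty$. If the nondecreasing function $|Y|$ were bounded, then $U$, $W$ and $X$ would be bounded. The rate $\dot\tau=m/(1+|X|)$ would then be bounded away from zero, which is impossible. Hence $|X|\ge e^{-\tau_\infty}|Y|\to\infty$. □

## III. Pedigree equations

### A. Evolution at pedigree level

We trace the ancestry of an infected individual back to released individuals, written $\mathsf R$, and uninfected fathers, written $\mathsf O$. The set $\mathcal T$ of *pedigrees* is the smallest set that contains $\mathsf R$ and every *cross* $(T_1,T_2)$ with $T_1\in\mathcal T$ and $T_2\in\mathcal T\cup\{\mathsf O\}$.

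For $T\in\mathcal T$, let $n(T)\ge1$ be the number of leaves $\mathsf R$, and $i(T)$ the number of internal nodes. Let $h(T)$ be the released share of the ancestry:
$$h(\mathsf R)=1,\qquad h(\mathsf O)=0,\qquad h((T_1,T_2))=\tfrac12\big(h(T_1)+h(T_2)\big).$$

Define vectors $\omega_T$ and scalar functions $c_T$ by
$$\omega_{\mathsf R}=q,\qquad\omega_{\mathsf O}=e_0,\qquad\omega_{(T_1,T_2)}=Q(\omega_{T_1},\omega_{T_2}),$$
$$c_{\mathsf R}=z,\qquad c_{\mathsf O}=e^\tau,\qquad c_{(T_1,T_2)}(\tau)=F\int_0^\tau e^{-\sigma}c_{T_1}c_{T_2}\,d\sigma.$$
The *weight* $\Omega_T:=|\omega_T|$ depends only on the strain, and equals $1$ for the matched strain. For a given input $z$, the function $c_T$ does not depend on the strain. It is monotone in $z$ and homogeneous of degree $n(T)$ in $z$.

**Proposition 2 (Pedigree expansion).** Let $z\ge0$ be nondecreasing. Equation (2) has a bounded nonnegative solution on $[0,\bar\tau]$ if and only if $\sum_{T\in\mathcal T}c_T(\bar\tau)\Omega_T<\infty$. In that case the solution is unique, and
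$$Y=\sum_{T\in\mathcal T}c_T\,\omega_T,\qquad J=Fe^{-\tau}\sum_{(T_1,T_2)}c_{T_1}c_{T_2}\,\omega_{(T_1,T_2)}.\tag{4}$$
■

*Proof.* By bilinearity, the Picard iterates of (2) starting from $0$ are the partial sums over pedigrees of bounded depth. They increase, and they lie below any nonnegative solution. If the series converges at $\bar\tau$, it is bounded on $[0,\bar\tau]$, since each $c_T$ is nondecreasing. It then solves (2) by monotone convergence. Uniqueness follows from Gronwall's lemma. □

### B. Comparison of strains and schedules

Infected genotypes both produce one another and compete with one another. The usual order argument for models without genetics [2] is therefore not available, and the following result replaces it.

**Theorem 3 (Comparison principle).** Assume (M). Consider two strains with the same $F,\mu,\Theta$, released according to schedules $v$ and $\tilde v$. Suppose that, for some $\kappa>0$,
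$$\tilde v\ge\kappa v\qquad\text{and}\qquad\kappa^{n(T)}\tilde\Omega_T\ge\Omega_T\quad\text{for all }T\in\mathcal T.$$
Then $\tilde t(\tau)\ge t(\tau)$ wherever both are defined, and $\tilde U(t)\le U(t)$ for all $t\ge0$. ■

The two strains need not have the same set of genotypes. The idea is that additional infected mosquitoes slow the generation clock. More releases then arrive within a given number of generations, which again increases the infected population.

*Proof.* Fix an interval $[0,\bar\tau]$ on which both solutions are defined. Let $\Delta:=\max\{t-\tilde t,0\}$ and $\hat z:=V(\min\{t,\tilde t\})$. Since $\hat z\le z$, equation (2) for the first strain has a solution $(\hat Y,\hat J)$ with input $\hat z$.

Since $\tilde z\ge\kappa\hat z$, termwise comparison in (4) gives $|\tilde Y|\ge|\hat Y|$ and $|\tilde J|\ge|\hat J|$. By monotonicity of $H$, almost everywhere on $\{\Delta>0\}$,
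$$\Delta'\le H(\tau,t,|Y|,|J|)-H(\tau,\tilde t,|\hat Y|,|\hat J|)\le C\big(\Delta+|Y-\hat Y|\big).$$
Equation (2) gives $|Y-\hat Y|\le z-\hat z+C\int_0^\tau|Y-\hat Y|$. Gronwall's lemma then yields
$$\Delta(\tau)\le C\int_0^\tau\Delta+C\int_0^\tau(z-\hat z).\tag{5}$$

Let $[0,\tau_1]$ be the largest initial interval on which $\Delta=0$, and suppose that $\tau_1<\bar\tau$. For $\tau_2\in(\tau_1,\bar\tau]$, let $D:=\max_{[\tau_1,\tau_2]}\Delta$, which is positive. By Fubini's theorem,
$$\int_0^{\tau_2}(z-\hat z)=\int\operatorname{Leb}\{\sigma\in[\tau_1,\tau_2]:\tilde t(\sigma)<s\le t(\sigma)\}\,dV(s).$$
The set in this formula is empty unless $t(\tau_1)<s\le t(\tau_2)$. It is contained in $\{s\le t(\sigma)<s+D\}$, so its measure is at most $CD$, because $t'$ is bounded away from zero. Thus (5) gives
$$D\le CD\,\big[\tau_2-\tau_1+V(t(\tau_2))-V(t(\tau_1))\big].$$
As $V$ is right-continuous, the bracket tends to $0$ when $\tau_2\downarrow\tau_1$. This is a contradiction, so $\tilde t\ge t$.

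Inverting gives $\tilde\tau(t)\le\tau(t)$ for all $t$, that is, $\tilde U\le U$. □

## IV. Release thresholds

### A. Existence of the threshold

Let $M$ be the matrix of the backcross map $x\mapsto FQ(x,e_0)$, and let $r(M)$ be its spectral radius.

**Theorem 4 (Sharp threshold).** Assume (M). For any strain and any nonzero schedule $v$ with compact support, there is $\lambda^*(v)\in[0,\infty)$ such that $\lambda v$ gives replacement for $\lambda>\lambda^*(v)$ and loss for $\lambda<\lambda^*(v)$. Moreover, $\lambda^*(v)=0$ if and only if $r(M)\ge1$. ■

*Proof.* Let $v$ be supported in $[0,t_1]$. By Theorem 3 and Proposition 1, if $\lambda$ gives replacement, so does every larger value. Large values do give replacement, since $U(t_1)\le e^{t_1\sup m}$ and $|W(t_1)|\ge\lambda e^{-\mu t_1}v([0,t_1])$. Let $\lambda^*(v)$ be the infimum of these values. After $t_1$ we have
$$X'=(M-I)X+FQ(X,X).\tag{6}$$

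• Suppose that $r(M)<1$. Then $0$ is asymptotically stable for (6). The bound $\theta|B|\le C|W|$ gives $|X|\le C\lambda$ at time $t_1$. Hence $\lambda^*(v)>0$.

• Suppose that $r(M)\ge1$ and that some $\lambda>0$ does not give replacement. Then $X$ is bounded for $\tau\in[0,\infty)$, and by (4) all its components are positive after $t_1$. Let $\ell\ge0$ be a left Perron vector of $M$. Since $FQ(X,X)\ge X_0MX$,
$$(\ell\cdot X)'\ge X_0\,(\ell\cdot X).$$
In particular $|X|$ stays bounded away from zero. Moreover $X(\tau+1)\ge e^{M-I}X(\tau)$, and row $0$ of $e^{M-I}$ is positive by Definition 1. So $X_0$ is eventually bounded away from zero too. Then $\ell\cdot X$ is unbounded, a contradiction.

• Finally, let $\lambda<\bar\lambda<\lambda^*(v)$, so that $r(M)<1$. Use bars for the solution with schedule $\bar\lambda v$, and put
$$X^{(n)}:=e^{-\tau}\sum_{n(T)=n}\bar c_T\,\omega_T,\qquad\text{so that } |X^{(n)}|\le K.$$
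After the releases have ended,
$$(X^{(n)})'=(M-I)X^{(n)}+F\sum_{j=1}^{n-1}Q(X^{(j)},X^{(n-j)}).$$
By induction on $n$, each $X^{(n)}$ tends to $0$. Theorem 3 gives $t\le\bar t$, hence $z\le(\lambda/\bar\lambda)\bar z$. Therefore $|X|\le\sum_n(\lambda/\bar\lambda)^n|X^{(n)}|$, which tends to $0$ by dominated convergence. □

For a Mendelian strain, a backcross produces only genotypes $\{S,\emptyset\}$, and further backcrosses can only shrink $S$. Hence $M$ is triangular, and
$$r(M)=F\max_{\{S,\emptyset\}\in\mathcal G}\ \mathbb P(S\subset\Sigma)\,w(\{S,\emptyset\}).\tag{7}$$
For a pure strain with unlinked loci and no epistasis, this equals $F\prod_l\max\{1,a_l/2\}$. In that setting, the strategy of [7] removes the threshold only if some single locus more than doubles the fitness of its heterozygote.

### B. Cost of a genetic mismatch

From now on, $\lambda^*$ without an argument denotes the threshold for a single release at $t=0$. In that case $z\equiv\lambda$, so $c_T=F^{i(T)}\lambda^{n(T)}\psi_T(\tau)$, where $\psi_T$ depends only on $T$. By Propositions 1 and 2, replacement fails exactly when
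$$\sum_TF^{i(T)}\lambda^{n(T)}\Omega_T\,\psi_T(\tau)<\infty\quad\text{for all }\tau.$$
In particular, $\lambda^*$ does not depend on $\Theta$.

For the matched strain, $X'=FX(1+X)-X$. This gives the classical threshold [1]
$$\lambda_0=\lambda_0(F):=(1-F)/F.$$
Comparing the two series, we obtain for any $c>0$ and $0<\Gamma<1/F$:
$$\begin{aligned}\Omega_T\ge C^{-1}c^{n(T)}\ \text{ for all }T\quad&\Longrightarrow\quad\lambda^*\le\lambda_0(F)/c,\\ \Omega_T\le C\,\Gamma^{i(T)}c^{n(T)}\ \text{ for all }T\quad&\Longrightarrow\quad\lambda^*\ge\lambda_0(\Gamma F)/c.\end{aligned}\tag{8}$$

Let $g_T$ be the random genotype obtained by carrying out the crosses of $T$ *without selection*. The leaves $\mathsf R$ are drawn independently from $q$, and the leaves $\mathsf O$ have genotype $0$. We can now state the main result.

**Theorem 5 (Cost of mismatch).** Assume (M), and let $\gamma>0$ satisfy
$$\mathbb E\log w(g_T)\ge h(T)\log\gamma\quad\text{for every cross }T.\tag{9}$$

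1. Suppose that $\gamma\le1$. For every schedule $v$, releasing the strain according to $v/\gamma$ leaves, at every time, no more uninfected adults than releasing the matched strain according to $v$.
2. For any value of $\gamma$, we have $\lambda^*\le\lambda_0/\gamma$.
3. For a Mendelian strain without epistasis, released with foreign allele frequency $\varphi$ at every locus, (9) holds with
$$\gamma=\min\{w_1^2,w_2\}^{\varphi}.$$
This is so for any number of loci, any linkage map and any dominance. ■

*Proof.* Lemma A.1 gives $\Omega_T\ge\gamma^{n(T)-h(T)}$. If $\gamma\le1$, then $\gamma^{-n(T)}\Omega_T\ge1$, and Theorem 3 with $\kappa=1/\gamma$ proves point 1. Point 2 follows from (8), since $0\le h\le1$. Point 3 is Lemma A.2. □

Point 1 lets one reuse any schedule designed for the model without genetics. After a fixed rescaling, it meets the same bounds on the uninfected population by the same dates. No knowledge of $F$, $\mu$ or $\Theta$ is needed to compute the rescaling. Condition (9) also covers epistasis, through the mean log-fitness of line crosses.

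A pure strain has $\varphi=1$. After $j$ generations of crossing with wild males in the absence of selection, $\varphi=2^{-j}$. Each such generation therefore replaces the factor $1/\gamma$ by its square root.

### C. Worst and best architectures

We say that the loci have *common dominance* if $a_l=w_1^{p_l}$ and $b_l=w_2^{p_l}$, with $p_l>0$ and $\sum_lp_l=1$. The *polygenic strain* of size $L$ is the pure strain with $L$ unlinked loci and $p_l=1/L$.

**Theorem 6 (Optimality).** Assume (M). Fix $w_1,w_2>0$, and consider the pure Mendelian strains without epistasis that have these two values.

1. The supremum of $\lambda^*/\lambda_0$ over these strains and over $F\in(0,1)$ is $\max\{w_1^{-2},w_2^{-1}\}$.
2. If $w_2=w_1^2$, then for each fixed $F$ the polygenic strains satisfy $\lambda^*/\lambda_0\to1/w_2$ as $L\to\infty$.
3. Among the strains with common dominance, the one-locus strain minimizes $U(t)$ for every schedule and every $t$. If $w_1<2$, all of them satisfy
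$$\min\Big\{\frac2{w_1}-1,\ \frac1{w_2}\Big\}\le\frac{\lambda^*}{\lambda_0}\le\max\Big\{\frac1{w_1^2},\ \frac1{w_2}\Big\}.\tag{10}$$
■

Under common dominance, a one-locus model fitted to $w_1$ and $w_2$ thus always gives the most optimistic prediction.

*Proof.* All upper bounds come from Theorem 5. Point 2 follows from (8) and Lemma A.3(3). Point 3 follows from Lemma A.3(1)–(2), Theorem 3 and (8). For point 1, we use the polygenic strains in two limits.

• *The limit $F\to0$.* The vector $\xi:=FX$ solves $\xi'=Q(\xi,\xi+Fe_0)-\xi$. A small ball of $\mathbb R_+^{\mathcal G}$ around $0$ is forward invariant for all small $F$. Since $Q(q,q)=w_2q$, the solution for $F=0$ that starts from $sq$ tends to $0$ whenever $s<1/w_2$. By continuous dependence, the solution from $sq$ also enters the ball when $F$ is small. As $F\lambda_0\to1$, we get $\liminf_{F\to0}\lambda^*/\lambda_0\ge1/w_2$.

• *The limit $F\to1$.* Fix $L$ such that $a:=w_1^{1/L}<2$. Let $\ell_g$ be the product over loci of $1$, $1/(2-a)$ or $a/(2-a)$, according as the locus carries $0$, $1$ or $2$ foreign alleles. A computation at each locus gives $\ell\cdot Q(x,e_0)=\ell\cdot x$.

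Put $Z:=\ell\cdot X$ and $\check X:=X-X_0e_0$. Then
$$\ell\cdot Q(X,X)=X_0^2+2X_0\,\ell\cdot\check X+\ell\cdot Q(\check X,\check X)\le Z^2+C|\check X|^2.$$
Hence (6) gives, with constants independent of $F$,
$$Z'\le FZ(Z-\lambda_0)+C|\check X|^2,\qquad \check X'=(\check M-I)\check X+O\big((1-F+|X|)\,|\check X|\big).$$
Here $\check M$ is the block of $Q(\cdot,e_0)$ on the genotypes other than $0$. As in (7), its spectral radius is $a/2<1$.

As long as $Z\le\lambda_0$, we have $|X|\le C\lambda_0$. For $F$ close to $1$, the second equation then gives $|\check X|\le C\lambda_0e^{-\tau/C}$, and the first gives $Z\le Z(0)+C\lambda_0^2$. So $Z$ never reaches $\lambda_0$ if $Z(0)<\lambda_0-C\lambda_0^2$. Since $Z(0)=\lambda\,(a/(2-a))^L$,
$$\liminf_{F\to1}\lambda^*/\lambda_0\ge\big(2w_1^{-1/L}-1\big)^L.$$
The right-hand side tends to $w_1^{-2}$ as $L\to\infty$. □

## V. Output-feedback stabilization

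We now drop (M). The infection and an adulticide may then change adult lifespans, and $w$ measures lifetime fitness.

We also allow finitely many patches $j$, each with its own $\Theta_j$ and $\mu_j$. The equation of each density $N$ receives the dispersal term $\sum_{j'}D_{jj'}(N_{j'}-N_j)$, with $D_{jj'}=D_{j'j}\ge0$. If there are several patches, we assume that $d_g\ge1$ for all $g$. This holds under the hypotheses of [10] when the wild population is resistant.

In each patch we release in proportion to the emergence rate of uninfected adults:
$$v_j=k\,\theta_jU_j^2.\tag{11}$$
Without genetics, a proportional law of this kind and its critical gain were studied in [2]. Define
$$f(X):=FQ(X,X+e_0)+kq,\qquad k^*:=\sup\Big\{k\ge0:\sum_TF^{i(T)}k^{n(T)}\Omega_T<\infty\Big\}.$$

The iterates of $f$ from $0$ increase to $\sum_TF^{i(T)}k^{n(T)}\omega_T$. Any $X\ge0$ with $f(X)\le X$ lies above these iterates and satisfies $k\le|X|\le K$. By monotone convergence, $f$ therefore has a nonnegative fixed point exactly when $k\le k^*$. For the matched strain, this critical value is
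$$k_0:=\frac{(1-F)^2}{4F}.$$

**Theorem 7 (Critical gain).** Consider any strain, under the assumptions of this section.

1. If $k>k^*$, then from any nonnegative initial state with all $U_j>0$, the law (11) drives every $U_j$ to zero exponentially, and the total release is finite. If $m_j\ge K\mu_j$ at low density, in every patch and uniformly in time, the infected population persists.
2. Let $0<k\le k^*$. In any single time-independent patch where $m>(1+K)\mu$ at low density, the closed loop has an equilibrium with $U>0$.
3. Condition (9) implies $k^*\le k_0/\gamma$. The limit in Theorem 6(2) and the bounds (10) hold for $k^*/k_0$, under the same genetic hypotheses. ■

The proof uses an average Lyapunov function [16], whose exponents are obtained by convex duality as in geometric programming [17].

*Proof.* • *Choice of the exponents.* Let $k>k^*$, and put $\Lambda:=\inf_X\max_gf_g(X)/X_g$, where $X$ ranges over positive vectors. We claim that $\Lambda>1$. Otherwise, for each $s>1$, some $X$ satisfies $f(X)\le sX$, and then $|X|\le sK$. Iterating $f/s$ from $0$ gives
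$$\sum_T(F/s)^{i(T)}(k/s)^{n(T)}\Omega_T\le sK.$$
Letting $s\downarrow1$ contradicts $k>k^*$.

Each ratio $f_g(X)/X_g$ is a convex function of $\log X$. The vectors $y$ that satisfy $y_g>f_g(X)/X_g$ for all $g$, for some $X$, therefore form an open convex set. This set is stable under increasing coordinates and does not contain $(\Lambda,\dots,\Lambda)$. Separation gives a probability vector $p$ such that
$$\sum_gp_g\frac{f_g(X)}{X_g}\ge\Lambda\quad\text{for all positive }X.\tag{12}$$
Put $\bar d:=(\sum_gp_g/d_g)^{-1}$, $\pi_g:=\bar d\,p_g/d_g$ and $\alpha:=\bar d\Lambda$. Then $\sum_g\pi_g=1$.

• *Decay.* All the densities $W_{g,j}$ are positive for $t>0$. Let
$$\Phi_j:=\alpha\log U_j-\sum_g\pi_g\log W_{g,j},\qquad\rho_j:=\theta_jU_j.$$
Apart from dispersal, $\dot U/U=\rho-\mu$ and $\dot W_g/W_g=d_g(\rho f_g(X)/X_g-\mu)$ in each patch. By (12), these terms contribute to $\dot\Phi_j$ at most
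$$\alpha(\rho_j-\mu_j)-\bar d(\Lambda\rho_j-\mu_j)=-\bar d(\Lambda-1)\mu_j.$$
The unknown rate $\rho_j$ has cancelled.

If there are several patches, then $\alpha\ge1$. At a patch $j$ where $\Phi_j$ is maximal,
$$\sum_g\pi_g\frac{W_{g,j'}}{W_{g,j}}\ge\prod_g\Big(\frac{W_{g,j'}}{W_{g,j}}\Big)^{\pi_g}\ge\Big(\frac{U_{j'}}{U_j}\Big)^\alpha\ge1+\alpha\Big(\frac{U_{j'}}{U_j}-1\Big).$$
So dispersal makes a nonpositive contribution to $\dot\Phi_j$ there. Hence $\max_j\Phi_j$ decreases at rate at least $\bar d(\Lambda-1)\underline\mu$, where $\underline\mu:=\min_j\mu_j$.

The derivative of $\sum_j(U_j+\sum_gW_{g,j}/d_g)$ is at most $\sum_j(Cm_j-\mu_j)(U_j+|W_j|)$. Since $m_j$ vanishes at infinity, the trajectory is bounded. Therefore
$$U_j(t)\le Ce^{-(1-1/\Lambda)\underline\mu t},$$
and $v_j\le km_jU_j$ is integrable.

The derivative of $\sum_{j,g}W_{g,j}/d_g$ is at least $\sum_j(m_j/K-\mu_j)|W_j|$. Under the last hypothesis of point 1, it is nonnegative whenever the total population is small. As $U_j\to0$, this proves persistence.

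• *Point 2.* Let $X$ be a nonnegative fixed point of $f$, so that $|X|\le K$. By the intermediate value theorem, some state $(U,UX)$ with $U>0$ satisfies $m=(1+|X|)\mu$. There $\theta U=\mu$, and this state is an equilibrium.

• *Point 3.* By the definition of $k^*$, the implications (8) hold with $k^*,k_0$ in place of $\lambda^*,\lambda_0$. It remains to apply Lemmas A.1–A.3, which do not use (M). □

## VI. Numerical illustration

The values below are evaluations of the preceding formulas.

Assume (M), no epistasis and common dominance, with $w_1=0.9$ and $w_2=0.81$. By (10), the threshold of a single release is multiplied by a number between $1.222$ and $1.235$, whatever the number of loci and their linkage.

For a strong recessive resistance with $w_1=w_2=0.5$, Theorem 5 shows that quadrupling any schedule is enough. After four generations of crossing with wild males, a $10\%$ increase is enough.

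The parameters of [10] have unequal adult mortalities, with $d_g\ge1$. They give $F\simeq0.601$, $w_1\simeq0.903$, $w_2=0.875$ and $k_0\simeq0.0662$. By Theorem 7,
$$0.0756\le k^*\le0.0812.$$
The susceptible homozygote has $d_g=0.064/0.057$. Releasing $0.092$ susceptible infected adults per emerging uninfected adult therefore eliminates the uninfected population, in every seasonal and patchy habitat covered by Section V.

## VII. Conclusion

In the absence of epistasis, two fitness measurements bound the cost of releasing a genetically mismatched strain, whatever the underlying loci. With equal adult mortalities and $w_1,w_2\le1$, the bound is optimal and applies to every schedule at every time. With unequal adult mortalities, we have proved it only for the critical gain of the feedback (11).

All the results assume a genetically uniform wild population and density regulation common to all genotypes. They also rely on the absence of gene flow from infected to uninfected mosquitoes. Incomplete incompatibility or imperfect maternal transmission would create such a flow, and these cases remain open.

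## Appendix – The pedigree weights $\Omega_T$

Carry out the crosses of $T$ without selection, and let $g_x$ be the genotype at the internal node $x$. The two parental subtrees of a node are independent. By induction,
$$\omega_T=\mathbb E\Big[e_{g_T}\prod_xw(g_x)\Big],\qquad\Omega_T=\mathbb E\prod_xw(g_x).\tag{A.1}$$

**Lemma A.1.** Condition (9) implies $\Omega_T\ge\gamma^{n(T)-h(T)}$ for all $T\in\mathcal T$. ■

*Proof.* Let $T_x$ be the subtree rooted at the internal node $x$. We claim that
$$\sum_xh(T_x)=n(T)-h(T).$$
Both sides vanish for $\mathsf R$, and for $\mathsf O$ with $n(\mathsf O)=0$. For $T=(T_1,T_2)$, induction shows that the left side is $n(T)-h(T_1)-h(T_2)+h(T)$, which equals $n(T)-h(T)$.

Jensen's inequality in (A.1) now gives
$$\log\Omega_T\ge\sum_x\mathbb E\log w(g_x)\ge\big(n(T)-h(T)\big)\log\gamma.\qquad\square$$

**Lemma A.2.** Under the hypotheses of Theorem 5(3), condition (9) holds with $\gamma=\min\{w_1^2,w_2\}^\varphi$. ■

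*Proof.* Let $T=(T_1,T_2)$. At a given locus, a parent transmits each of its two copies with probability $1/2$, whatever the linkage map. By induction, parent $j$ transmits the foreign allele with probability $u_j=\varphi\,h(T_j)$. The two parents do so independently, and $u_j$ is the same at every locus. Summing over loci,
$$\mathbb E\log w(g_T)=(u_1+u_2-2u_1u_2)\log w_1+u_1u_2\log w_2.$$
Both coefficients are nonnegative. The right side is therefore at least $\frac12(u_1+u_2)\log\min\{w_1^2,w_2\}$, and $\frac12(u_1+u_2)=\varphi\,h(T)$. □

**Lemma A.3.** Consider pure strains without epistasis and with given $w_1,w_2$. Let $\Omega_T^{(1)}$ be the weights of the one-locus strain.

1. Under common dominance, $\Omega_T\le\Omega_T^{(1)}$.
2. If $w_1<2$, then $\Omega_T^{(1)}\le Cc^{n(T)}$, where $c:=\max\{w_1/(2-w_1),\,w_2\}$.
3. If $w_2=w_1^2$, the polygenic strain satisfies $\Omega_T\le C\,\Gamma_L^{i(T)}w_2^{n(T)}$. Here $\Gamma_L:=\cosh(L^{-1}\log w_1)^{2L}$, which tends to $1$ as $L\to\infty$. ■

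*Proof.* For point 1, let $\Xi_l$ be the product over internal nodes of $1$, $w_1$ or $w_2$, according to the number of foreign alleles at locus $l$. Each locus taken alone follows Mendel's rule, so $\mathbb E\,\Xi_l=\Omega_T^{(1)}$. Hölder's inequality gives $\Omega_T=\mathbb E\prod_l\Xi_l^{p_l}\le\Omega_T^{(1)}$.

For the other two points, suppose that a positive vector $\zeta$ with $\zeta_0=1$ satisfies
$$\zeta\cdot Q(x,y)\le\Gamma\,(\zeta\cdot x)(\zeta\cdot y)\quad\text{for all }x,y\ge0.\tag{A.2}$$
By induction, $\zeta\cdot\omega_T\le\Gamma^{i(T)}(\zeta\cdot q)^{n(T)}$. The same bound then holds for $\Omega_T$, up to the factor $1/\min_g\zeta_g$.

For point 2, give the value $1$ to the wild allele and $c$ to the foreign allele. Let $\zeta_g$ be the mean value of the two alleles of $g$. The choice of $c$ ensures that $w_1(1+c)/2\le c$ and $w_2c\le c^2$. So $w(g)\zeta_g$ is at most the product of the two allele values. Averaging over independent gametes gives (A.2) with $\Gamma=1$ and $\zeta\cdot q=c$.

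For point 3, take $\zeta_g=w(g)$ and $a=w_1^{1/L}$. The offspring of gametes $S,S'$ has $w\zeta=a^{2|S|}a^{2|S'|}$. For a gamete $S$ of a parent $g$, each locus contributes $1$, $a\cosh(\log a)$ or $a^2$ to $\mathbb E\,a^{2|S|}$. Hence $\mathbb E\,a^{2|S|}\le\cosh(\log a)^Lw(g)$. This gives (A.2) with $\Gamma=\Gamma_L$ and $\zeta\cdot q=w_2$. □
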